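# Beyond Gaps and Finite Supports: Minimax-Optimal Monte-Carlo Tree Search for Nested CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Trinh, Nguyen, Nguyen and Dam recently bounded the root value error of Monte-Carlo Tree Search for nested conditional value-at-risk (CVaR) by $C'n^{-1/2}$. Their constant depends on the instance, and they assume finite transition supports and unique optimal actions. We give a planner, **Discover–Balance–Exploit (DBE)**, that needs neither assumption, no exploration bonus and no advance knowledge of the tree. Let $H$ be the depth, $\gamma$ the discount, $R$ the range of returns and $\tau\le\gamma^2/2$ the risk level. After $n$ rollouts, the error of DBE is at most a universal constant times $\gamma^HR\sqrt{N/(\tau^{H+1}n)}$, where $N$ is the expected number of edges in the tree it builds. There is no logarithmic factor, and the same bound holds for the loss of the recommended policy. A matching lower bound makes this the minimax rate over trees with $N$ edges, jointly in all parameters. On regular finite instances we also find the exact optimal coefficient of $n^{-1/2}$ and show that DBE attains it.

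## 1 Introduction

Monte-Carlo Tree Search (MCTS) plans by simulating trajectories from the current state and backing up their returns [2]. When rare bad outcomes matter more than the average, each expectation in the backup can be replaced by a CVaR. Trinh et al. [1] designed two planners for this nested objective, CATSO and PATSO. Their main result (Theorem 5.6 there) is
$$\mathbb E|\widehat V_n-V^\star|\le C'n^{-1/2}.$$
It assumes finite transition supports, a unique optimal action at every node, a convergence rate for the leaf estimator, and the validity of a local bandit theorem at every node. The exponent $1/2$ cannot be raised, so what remains to be improved are the hypotheses and the constant. In the proof, $C'$ is multiplied by at least $\gamma/\tau$ at each level.

Two actions suffice to show that the constant matters. Let them pay $g$ and $0$ deterministically, so that one visit to each reveals the root value. PATSO's bonus nevertheless keeps selecting the worse action, and its backup averages those visits into the estimate. The error is at least of order $\min\{g,\,1/(g\sqrt n)\}$. Thus $C'$ diverges as the gap closes, and the worst-case error is at least of order $n^{-1/4}$.

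This paper determines what the best planner can do with the same rollouts. Our planner first discovers a finite subtree, then explores it in proportion to subtree sizes, and finally acts greedily on the empirical nested CVaR values. It averages only at the root.

The results are as follows.

- **A bound with weaker hypotheses** (Theorem 5.4). It is explicit and holds for every risk level and every $n\ge3$. It allows ties and countably infinite supports, and it uses none of the four hypotheses above. The factor per level is $\gamma/\sqrt\tau$.
- **The minimax rate** (Corollary 5.7). Over trees with $N$ edges it is $R\max\{1,\gamma/\sqrt\tau\}^H\sqrt{N/(\tau n)}$. The constants are universal when $\gamma^2/\tau\notin(1/2,2)$ and $n\ge N/\tau^{H+1}$.
- **The exact constant on regular instances** (Theorem 5.10). We compute the local asymptotic minimax error and attain it. It is bounded independently of the action gaps and of the size of the tree.

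Confidence bounds would cost a logarithm, and an induction that loses a constant per level would cost an exponential in $H$. The analysis avoids both. Its main new ingredients are a one-step CVaR bound that is uniform over continuation values, and a discovery lemma for unknown trees.

## 2 Related Work

**Risk-sensitive tree search.** The analysis in [1] follows the polynomial-bonus approach of Shah, Xie and Xu [3]. Santos et al. [4] study MCTS for entropic risk. Pariente and Indelman [5] give sparse-sampling guarantees and MCTS variants for iterated CVaR in partially observed models. Recomputing Bellman backups inside a search tree, as we do, is standard; see Keller and Helmert [6].

**Iterated CVaR in reinforcement learning.** The closest gap-free results are the regret bounds of Du, Wang and Huang [7] and Xu, Gao and He [8]; see also Liang and Luo [9]. They assume $S$ known states, $A$ actions and known rewards. With $H+1$ nested CVaR operations, the best of them gives an average loss of order $S\sqrt{A/(\tau^{H+2}n)}$, up to logarithms and horizon factors. On a tree, where $N\le SA$, our bound saves $\sqrt{S/\tau}$ together with those factors, and it also covers value estimation. Our minimax lower bound adapts the chain of rare transitions in [7]. The factor $\tau^{-1/2}$ for a single CVaR appears in Wang, Kallus and Sun [10]. A generative model that can be queried at any state permits polynomial dependence on $1/\tau$ [11, 12]. Our lower bounds concern rollouts that follow the sampled successor, as in [1].

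**Exploration.** Audibert and Bubeck [13] removed the logarithm from minimax bandit regret. Li, Fan and Hong [14] showed that equal allocation followed by greedy sampling is sample-optimal in ranking and selection. Our last two phases carry their idea to trees. Exploration balanced by subtree size comes from extensive-form games [15, 16], where unknown trees have been treated for expected payoffs [16, 17]. Our discovery rule applies the Jefferson–D'Hondt apportionment method [18] at every node. The one-node discovery problem was studied by Bubeck, Ernst and Garivier [19]. The asymptotic analysis uses classical tools from sample average approximation [20] and local asymptotic minimax theory [21].

## 3 Setting

**Search tree.** Consider an MDP with countably many states, finite action sets, rewards in $[0,R_{\max}]$ and discount $\gamma\in(0,1)$. Put $R=R_{\max}/(1-\gamma)$. A *node* is a possible state–action history of length at most $H\ge1$ from the root $s_0$. An *edge* is a node–action pair $e=(s,a)$, and it has the depth of $s$. A node of depth $H$ has a single edge, which calls a fixed rollout policy.

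Using $e$ produces an outcome $(X,S')$ with law $P_e$, of one of two kinds:

- $S'$ is a child node, and $X\in[0,R_{\max}]$ is the reward;
- $S'=\bot$ ends the trajectory, and $X\in[0,R]$ is the entire remaining return.

Edges of depth $H$ always return $\bot$. We also allow earlier termination, which models absorbing states.

A policy $\pi$ assigns an action to each node. It *uses* $e$ if it chooses every action on the path from the root through $e$. Let $E_h(\pi)$ be the set of depth-$h$ edges it uses. Let $w(s)$ be the product of the transition probabilities on the path to $s$, and put $w(s,a)=w(s)$. A policy that uses $e$ visits it with probability $w(e)$.

**Nested CVaR target.** For $\tau\in(0,1]$, let $\mathrm{CVaR}_\tau(Y)=\tau^{-1}\int_0^\tau F_Y^{-1}(u)\,du$. For a function $v$ from nodes to $[0,R]$, with $v(\bot)=0$, define
$$\mathcal B_ev=\mathrm{CVaR}_\tau\big(X+\gamma v(S')\big)\in[0,R].$$
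The values are given by $V^\pi(s)=\mathcal B_{(s,\pi(s))}V^\pi$ and $V^\star(s)=\max_a\mathcal B_{(s,a)}V^\star$. This is the target of [1]. We write $\pi^\star$ for an optimal policy.

**Planners and errors.** A planner runs at most $n$ rollouts. Each starts at the root, chooses actions and moves to the sampled successors. The planner returns a number $\widehat V_n$ and a policy $\widehat\pi$. We measure
$$\mathcal E_\tau(n)=\mathbb E|\widehat V_n-V^\star(s_0)|,\qquad \mathcal R_\tau(n)=\mathbb E\big[V^\star(s_0)-V^{\widehat\pi}(s_0)\big].$$
The first is the error bounded in [1], and it dominates the simple regret defined there.

## 4 Algorithm

DBE uses an integer $1\le\ell\le n/3$, with default value $\lfloor n/3\rfloor$. It maintains a finite subtree $T$, and a rollout stops when it leaves $T$. The edges of $T$ are all edges out of its nodes, and $N_T$ is their final number.

### 4.1 Discovery

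Start from $T=\{s_0\}$. For $h=0,\dots,H-1$, set
$$j_h=\min\{h+1,H-h\},\qquad \ell_h=\Big\lfloor\frac{\ell}{4j_h(j_h+1)}\Big\rfloor .$$
Run the following pass **twice, independently**. Then add to $T$ every child found by either pass.

> **Pass at depth $h$.** Give every edge of $T$ a counter $c_e=0$. Give every depth-$h$ edge a set $C_e=\emptyset$ of found children and the weight $D_e=1+|C_e|$. The weight of any other edge or node is the total weight of the depth-$h$ edges below it. Repeat $\ell_h$ times:
>
> 1. At every node $s$ of $T$, choose $\pi(s)\in\arg\max_a D_{s,a}/(c_{s,a}+1)$.
> 2. Increase $c_e$ by one for every edge of $T$ that $\pi$ uses.
> 3. Run one rollout of $\pi$. If it produces a child of a depth-$h$ edge $e$, add that child to $C_e$ and update the weights.

Step 2 counts an edge whether or not chance takes the rollout there. Each value of $j_h$ occurs at most twice, so discovery uses at most $\ell$ rollouts. Its samples are not used again.

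From now on, an outcome $(X,S')$ with $S'\notin T$ is recorded as $(X,\bot)$. This defines the *truncated instance*, whose values we denote by $V_T^\pi$ and $V_T^\star$.

### 4.2 Balanced Exploration

Let $d_e$ be one plus the number of children of $e$ in $T$. Define
$$W_e=d_e+\sum_{s'\text{ child of }e\text{ in }T}W_{s'},\qquad W_s=\sum_aW_{s,a},\qquad \nu(a\mid s)=\frac{W_{s,a}}{W_s}.$$
Run $\ell$ rollouts of the randomized policy $\nu$, storing each outcome at its edge.

### 4.3 Greedy Rollouts and CVaR Backups

Let $\widehat{\mathcal B}_{e,m}$ be the operator $\mathcal B_e$ computed from the empirical law of the first $m$ outcomes stored at $e$. Put $\widehat{\mathcal B}_{e,0}v=R$. For $t=1,\dots,n-2\ell$, let $m_e(t)$ be the current number of outcomes at $e$, and compute
$$\widehat V^{(t)}(s)=\max_a\widehat{\mathcal B}_{(s,a),m_{s,a}(t)}\widehat V^{(t)} .$$
Run one rollout of a maximizing policy $\pi_t$ and store its outcomes.

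### 4.4 Root Recommendation

Let $J$ consist of the last $\ell$ values of $t$. Return
$$\widehat V_n=\frac1\ell\sum_{t\in J}\widehat V^{(t)}(s_0),$$
and return $\widehat\pi=\pi_t$ for a uniformly random $t\in J$. Outside $T$, this policy is arbitrary.

## 5 Theoretical Analysis

The upper bound rests on three lemmas. The first controls one empirical backup, the second carries local errors to the root, and the third bounds what discovery misses. We then turn to optimality. The proofs are in Appendices A–F.

### 5.1 Uniform One-Step CVaR Concentration

For i.i.d. outcomes at an edge $e$, define
$$\Delta_e(m)=\sup_{0\le v\le R}|\widehat{\mathcal B}_{e,m}v-\mathcal B_ev|,\qquad \overline\Delta_e(m)=\sup_{k\ge m}\Delta_e(k).$$

**Lemma 5.1.** *Suppose $S'$ takes at most $d_e$ values, and put $b_e=16R^2d_e/\tau$. For every $m\ge0$ and $\varepsilon>0$,*
$$\mathbb E\,\overline\Delta_e(m)^2\le\frac{2b_e}{m+1},\qquad \sum_{k\ge0}\mathbb E(\Delta_e(k)-\varepsilon)_+\le\frac{4b_e}{\varepsilon}.\tag{1}$$

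The bound is uniform in $v$, so the drift of the continuation values needs no separate treatment.

### 5.2 CVaR Lifting

The next lemma is a form of the distorted-visitation argument of [7].

**Lemma 5.2.** *Let $\pi$ be a policy and $v$ a function from nodes to $[0,R]$. For $e=(s,\pi(s))$, put $r(e)=|v(s)-\mathcal B_ev|$. Then, for all $\varepsilon_0,\dots,\varepsilon_H>0$,*
$$|v(s_0)-V^\pi(s_0)|\le\sum_{h=0}^H\gamma^h\Big(\tau^{-h}\sum_{e\in E_h(\pi)}w(e)r(e)^2\Big)^{1/2},\tag{2}$$
$$|v(s_0)-V^\pi(s_0)|\le\sum_{h=0}^H\gamma^h\Big(\varepsilon_h+\tau^{-h}\sum_{e\in E_h(\pi)}w(e)\,(r(e)-\varepsilon_h)_+\Big).\tag{3}$$

### 5.3 Discovering an Unknown Tree

Given $T$, let $\chi_h(\pi)$ be the probability that a rollout of $\pi$ moves from a depth-$h$ edge of $T$ to a node outside $T$.

**Lemma 5.3.** *For every fixed policy $\pi$ and every $h<H$,*
$$\mathbb E\chi_h(\pi)\le\frac{4\,\mathbb EN_T}{\ell_h+1}\le\frac{32j_h^2\,\mathbb EN_T}{\ell}.$$

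In a single pass, an unlucky edge may be abandoned early, so its allocation is correlated with its luck. The second pass squares the probability of missing each node. This is enough to remove the correlation by Cauchy–Schwarz, without a union bound.

### 5.4 From Edges to MCTS

Put
$$\kappa=\frac{\gamma}{\sqrt\tau},\qquad \Gamma=\sum_{h=0}^H\min\{h+1,H-h+1\}\,\kappa^h .$$

**Theorem 5.4 (Main theorem).** *On every instance of Section 3, for every $\tau\in(0,1]$ and $1\le\ell\le n/3$, DBE satisfies*
$$\max\{\mathcal E_\tau(n),\mathcal R_\tau(n)\}\le37\,R\,\Gamma\sqrt{\frac{\mathbb EN_T}{\tau\ell}}.$$
*In particular, if $\ell=\lfloor n/3\rfloor$ and $\tau\le\gamma^2/2$, then*
$$\max\{\mathcal E_\tau(n),\mathcal R_\tau(n)\}\le1000\,\gamma^HR\sqrt{\frac{\mathbb EN_T}{\tau^{H+1}n}}.$$

If all supports are finite, $N_T$ is at most the number $N$ of edges of the full tree. The rate $n^{-1/2}$ then holds uniformly over all rewards and transition probabilities.

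**Remark 5.5 (Infinite supports).** Suppose each node has at most $K$ actions. A rollout reaches $s$ with probability at most $w(s)$, so $\mathbb EN_T\le K\sum_s\min\{1,nw(s)\}$. Since $\sum_sw(s)\le\sum_{h\le H}K^h$, dominated convergence gives $\mathbb EN_T=o(n)$. Thus DBE with the default $\ell$ is consistent on every such tree. If $\sum_sw(s)^\beta<\infty$ for some $\beta\in(0,1)$, its error is $O(n^{-(1-\beta)/2})$.

### 5.5 Minimax Optimality

**Theorem 5.6.** *Let $N\ge2H+2$ and $k\in\{0,H\}$. For every planner there is an instance with at most $N$ edges on which*
$$\mathcal E_\tau(n)\ge\frac{\gamma^kR}{64}\min\Big\{1,\sqrt{\frac{N}{\tau^{k+1}n}}\Big\}.$$
*The same statement holds for $\mathcal R_\tau(n)$. Both hold even if the planner knows the shape of the tree.*

**Corollary 5.7.** *Let $N\ge2H+2$ and $n\ge N/\tau^{H+1}$, and put*
$$\psi=R\max\{1,\kappa\}^H\sqrt{\frac{N}{\tau n}}.$$
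*If $\gamma^2/\tau\notin(1/2,2)$, the minimax values of $\mathcal E_\tau(n)$ and $\mathcal R_\tau(n)$ over instances with at most $N$ edges lie in $[\psi/64,\,1000\psi]$. For all $\gamma$ and $\tau$, they lie in $[\psi/64,\,83(H+1)^2\psi]$.*

No sharper analysis of PATSO could give such a bound.

**Proposition 5.8.** *Run PATSO with bonus constant $C>0$. For every $g\in(0,R_{\max}]$ there is a deterministic instance with $H=1$ and two root actions on which, for all $n\ge8$,*
$$\mathcal E_\tau(n)\ge\frac18\min\Big\{g,\frac{C^2}{g\sqrt n}\Big\}.$$
*Its worst-case error is therefore at least $Cn^{-1/4}/8$ whenever $Cn^{-1/4}\le R_{\max}$.*

### 5.6 The Exact Constant on Regular Instances

For an edge $e$ used by $\pi^\star$, put $Y_e=X+\gamma V^\star(S')$.

**Assumption 5.9.** The tree is finite, $\tau<1$, and the optimal action is unique at each node reached by $\pi^\star$. For each edge used by $\pi^\star$, there is exactly one $q_e$ with $P_e(Y_e<q_e)\le\tau\le P_e(Y_e\le q_e)$. On the event $\{Y_e=q_e\}$, the successor $S'$ is almost surely constant.

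The conditions on $Y_e$ hold, for example, if its distribution function is continuous and strictly increasing at level $\tau$.

Let $\lambda_e(s')$ be the share of the lower $\tau$-tail of $Y_e$ that comes from the child $s'$. Let $\mu(e)$ be the product of these shares on the path to $e$, and let $h(e)$ be the depth of $e$. Define
$$\varphi_e=-\frac{(q_e-Y_e)_+}{\tau},\qquad \sigma^2=\sum_{e\text{ used by }\pi^\star}\gamma^{2h(e)}\frac{\mu(e)^2}{w(e)}\operatorname{Var}(\varphi_e).$$
To express local optimality, let instance $\theta$ have the laws $dP_e^\theta=(1+\theta f_e)\,dP_e$ for small $|\theta|$, where
$$f_e=\gamma^{h(e)}\frac{\mu(e)}{w(e)}(\varphi_e-\mathbb E\varphi_e)$$
on edges used by $\pi^\star$, and $f_e=0$ elsewhere. Write $\mathcal E_\tau^\theta(n)$ for the error on this instance. Let $\zeta$ be a standard normal variable.

**Theorem 5.10.** *Suppose Assumption 5.9 holds.*

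*(a) If $\ell/\sqrt n\to\infty$ and $\ell/n\to\alpha\in[0,1/3)$, then for every $c\ge0$ DBE satisfies*
$$\limsup_{n\to\infty}\ \sup_{|\theta|\le c/\sqrt n}\sqrt n\,\mathcal E^\theta_\tau(n)\le\frac{\sigma\,\mathbb E|\zeta|}{\sqrt{1-3\alpha}}.$$

*(b) Every sequence of planners satisfies*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta|\le c/\sqrt n}\sqrt n\,\mathcal E^\theta_\tau(n)\ge\sigma\,\mathbb E|\zeta|.$$

Thus $\alpha=0$ attains the optimal constant exactly. A small fixed $\alpha>0$ comes arbitrarily close to it and keeps the minimax rate.

We have $\operatorname{Var}(\varphi_e)\le R^2/\tau$ and $\mu(e)\le\tau^{-h(e)}w(e)$, and the weights $\mu$ sum to at most one at each depth. Hence $\sigma^2\le(R^2/\tau)\sum_{h\le H}\kappa^{2h}$, whatever the gaps and the size of the tree.

### 5.7 Memory and Computation

DBE stores $T$ and at most $(H+1)n$ outcomes. A discovery round takes $O(N_T)$ operations. After a greedy rollout, only the backups on its path change. Each can be recomputed by selection in time linear in the number of outcomes at its edge. A rollout can therefore cost more computation than in CATSO or capped PATSO.

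## 6 Discussion

Action gaps and finite supports are not needed for a finite-sample guarantee in nested CVaR search. The worst-case error is governed by the size of the tree and by $\gamma^2/\tau$. If $\gamma^2/\tau<1$, depth costs nothing beyond its effect on the size. If $\gamma^2/\tau>1$, each level costs a factor $\gamma/\sqrt\tau$, and no rollout planner can avoid it.

Some limitations remain. Near $\tau=\gamma^2$, our bounds differ by a factor of order up to $H^2$. We claim minimax optimality over trees of a given size, and not for every tree shape or every class of infinite supports. DBE needs the budget in advance and does not merge histories that lead to the same state. We have not evaluated it experimentally.

## A CVaR Preliminaries and Lifting

For $Y\in[0,R]$ with distribution function $F$, we use three standard formulas [20]:
$$\mathrm{CVaR}_\tau(Y)=\frac1\tau\int_0^R(\tau-F(y))_+\,dy=\min_{\substack{0\le\xi\le1/\tau\\ \mathbb E\xi=1}}\mathbb E[\xi Y]=\max_{\eta\in[0,R]}\Big\{\eta-\frac{\mathbb E(\eta-Y)_+}{\tau}\Big\}.\tag{4}$$
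For $\tau<1$, the maximizers in the last formula are exactly the $\tau$-quantiles.

The operator $\mathcal B_e$ is monotone. Given $v$ and $v'$, take a minimizer $\xi$ for the smaller of $\mathcal B_ev$ and $\mathcal B_ev'$, and put $\lambda(s')=\mathbb E[\xi\mathbf 1\{S'=s'\}]$. Using the same $\xi$ for the larger value gives
$$|\mathcal B_ev-\mathcal B_ev'|\le\gamma\sum_{s'}\lambda(s')|v(s')-v'(s')|,\qquad 0\le\lambda(s')\le\frac{P_e(S'=s')}{\tau},\qquad\sum_{s'}\lambda(s')\le1.\tag{5}$$

**Proof of Lemma 5.2.** For $e=(s,\pi(s))$, inequality (5) gives
$$|v(s)-V^\pi(s)|\le r(e)+\gamma\sum_{s'}\lambda(s')|v(s')-V^\pi(s')|.$$
Iterating from the root yields
$$|v(s_0)-V^\pi(s_0)|\le\sum_h\gamma^h\sum_{e\in E_h(\pi)}\omega(e)r(e),$$
where $\omega(e)$ is the product of the weights $\lambda$ on the path to $e$. At depth $h$, these products sum to at most one and satisfy $\omega(e)\le\tau^{-h}w(e)$. Cauchy–Schwarz gives (2). The inequality $r\le\varepsilon_h+(r-\varepsilon_h)_+$ gives (3). ∎

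## B Local Analysis

**Proof of Lemma 5.1.**

*I. Eliminating the continuation value.* For each value $j$ of $S'$, let $F_j(x)=P_e(X\le x,S'=j)$. Let $\widehat F_{j,k}$ be its empirical version from $k\ge1$ samples. The distribution function of $X+\gamma v(S')$ is $\sum_jF_j(y-\gamma v(j))$. For nonnegative numbers,
$$|(\tau-a)_+-(\tau-b)_+|\le2\sqrt\tau\,|\sqrt a-\sqrt b|,\qquad \Big(\sqrt{\textstyle\sum_ja_j}-\sqrt{\textstyle\sum_jb_j}\Big)^2\le\sum_j(\sqrt{a_j}-\sqrt{b_j})^2 .$$
Apply these and Cauchy–Schwarz to the first formula in (4). In the $j$th term, substitute $x=y-\gamma v(j)$. Since $v(j)\ge0$, and since $F_j$ and $\widehat F_{j,k}$ vanish at negative arguments, the result is bounded by an expression free of $v$:
$$\Delta_e(k)^2\le\frac{4R}{\tau}\sum_j\int_0^R\Big(\sqrt{\widehat F_{j,k}(x)}-\sqrt{F_j(x)}\Big)^2dx.\tag{6}$$

*II. A maximal inequality.* Let $\widehat p_k$ be the mean of $k$ i.i.d. Bernoulli($p$) variables, and put $L_k=(\sqrt{\widehat p_k}-\sqrt p)^2$. If $mp\le1$, then $\mathbb EL_m^2\le\mathbb E(\widehat p_m-p)^2\le m^{-2}$. If $mp>1$, then
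$$\mathbb EL_m^2\le\frac{\mathbb E(\widehat p_m-p)^4}{p^2}\le\frac3{m^2}+\frac1{pm^3}\le\frac4{m^2}.$$
The sample means form a reverse martingale, and $x\mapsto(\sqrt x-\sqrt p)^2$ is convex. Doob's inequality therefore gives $\|\sup_{k\ge m}L_k\|_2\le4/m$. Minkowski's inequality in (6) now yields
$$\mathbb E\,\overline\Delta_e(m)^4\le(b_e/m)^2\qquad(m\ge1).\tag{7}$$
Together with $\overline\Delta_e(0)\le R$, this proves the first part of (1).

*III. Summation.* Use $(x-\varepsilon)_+\le\min\{x,x^4/\varepsilon^3\}$ and (7). The terms with $k\ge1$ sum to at most
$$\int_0^{b_e/\varepsilon^2}\sqrt{b_e/x}\,dx+\int_{b_e/\varepsilon^2}^\infty\frac{b_e^2}{x^2\varepsilon^3}\,dx=\frac{3b_e}{\varepsilon}.$$
The term $k=0$ is at most $R^2/\varepsilon\le b_e/\varepsilon$. ∎

## C Discovery Analysis

**Proof of Lemma 5.3.** Condition on the tree built before the two passes at depth $h$, and consider one pass. Put $L=\ell_h$. An argument $t$ refers to the state after $t$ rounds. For a node $s$, let $c_s=\sum_ac_{s,a}$. This equals the counter of its parent edge, and $c_{s_0}(t)=t$. For each node or edge $x$, define
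$$\rho_x=\min_{0\le t\le L}\frac{D_x(t)}{c_x(t)+1}.$$

*I. A deterministic inequality.* We claim that $\rho_{s,a}\le\rho_s$ for every action $a$. Fix $t$ and an action $b\ne a$ with $c_{s,b}(t)\ge1$. Just before the last increase of this counter by time $t$, the index of $b$ had denominator $c_{s,b}(t)$ and was at least the index of $a$. Weights never decrease, so
$$D_{s,b}(t)\ge\rho_{s,a}\,c_{s,b}(t).$$
This also holds if the counter is zero. By definition, $D_{s,a}(t)\ge\rho_{s,a}(c_{s,a}(t)+1)$. Summing over the actions gives $D_s(t)\ge\rho_{s,a}(c_s(t)+1)$, which proves the claim.

An edge $e$ of depth less than $h$ shares its counter with its children in $T$, and its weight is the sum of theirs. Hence $\sum_{s'}\rho_{s'}\le\rho_e$. Applying these two inequalities down the tree gives
$$\sum_{e\in E_h(\pi),\ e\text{ in }T}\rho_e\le\rho_{s_0}\le\frac{D_{s_0}(L)}{L+1}\le\frac{N_T}{L+1}.\tag{8}$$
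The last step holds because every child found joins $T$ and brings at least one edge.

*II. The missing mass at one edge.* Fix a depth-$h$ edge $e$ of $T$. Let $y(t)$ be the sum of $w(u)$ over its children $u\notin C_e(t)$, and put $Z_e=y(L)/\rho_e$.

If the policy of round $t$ uses $e$, then $D_e$ increases by one with conditional probability $y(t-1)$. Let $\Lambda(t)$ be the sum of these probabilities through round $t$. Since $y$ is nonincreasing, $\Lambda(t)\ge y(L)c_e(t)$.

The process $2^{-(D_e(t)-1)}\exp(\Lambda(t)/2)$ is a supermartingale starting at one, because $1-y/2\le\exp(-y/2)$. Let $\Xi\ge0$ be the maximum of its logarithm. Ville's inequality gives $\mathbb P(\Xi\ge x)\le\exp(-x)$, so $\mathbb E\Xi\le1$. For every $t$,
$$y(L)(c_e(t)+1)\le1+\Lambda(t)\le2D_e(t)+2\Xi .$$
Since $D_e\ge1$, it follows that $Z_e\le2+2\Xi$ and $\mathbb EZ_e\le4$.

*III. Two passes.* Let $F_u$ be the event that the pass misses the child $u$ of $e$. On this event $Z_e>0$. With the convention $0/0=0$, Cauchy–Schwarz gives
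$$\mathbb P(F_u)^2\le\mathbb EZ_e\cdot\mathbb E[\mathbf 1_{F_u}/Z_e].$$
Moreover, $\sum_uw(u)\mathbf 1_{F_u}=y(L)=Z_e\rho_e$. Hence
$$\sum_uw(u)\,\mathbb P(F_u)^2\le4\,\mathbb E\rho_e .$$
The two passes are conditionally independent, so $\mathbb P(F_u)^2$ is the probability that $u$ stays outside $T$. Sum over the edges in (8) and remove the conditioning. This proves the first inequality of the lemma. The second follows from $\ell_h+1\ge\ell/(8j_h^2)$. ∎

## D MCTS Convergence Proof

**Proof of Theorem 5.4.**

*I. Truncation.* Values are nonnegative, so monotonicity gives $V_T^\pi\le V^\pi$ on $T$ for every $\pi$.

Apply (2) in the original instance, with the policy $\pi^\star$ and with $v=V_T^{\pi^\star}$ on $T$ and $v=V^\star$ outside $T$. The residuals vanish outside $T$. At an edge $e$ of $T$, let $p_e$ be the probability of producing a node outside $T$. By (5),
$$r(e)=|\mathcal B_e(v\mathbf 1_T)-\mathcal B_ev|\le\gamma R\min\{1,p_e/\tau\}\le\gamma R\sqrt{p_e/\tau}.$$
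The sum of $w(e)p_e$ over the edges of $T$ in $E_h(\pi^\star)$ is $\chi_h(\pi^\star)$. Jensen's inequality and Lemma 5.3 give
$$\mathbb E\big[V^\star(s_0)-V_T^\star(s_0)\big]\le R\sum_{h<H}\kappa^{h+1}\sqrt{\mathbb E\chi_h(\pi^\star)}\le\sqrt{32}\,R\,\Gamma\sqrt{\mathbb EN_T/\ell}.\tag{9}$$

In Steps II and III, condition on $T$ and work in the truncated instance. Give each edge an independent i.i.d. list of outcomes, and let its $i$th visit reveal the $i$th entry. Note that $W_{s_0}=\sum_ed_e\le2N_T$.

*II. The root value is not much underestimated.* Let $\nu(e)$ be the product of the action probabilities of $\nu$ on the path through $e$. Induction from the leaves shows that, for every policy $\pi$,
$$\sum_{e\text{ used by }\pi}\frac{d_e}{\nu(e)}=W_{s_0}.\tag{10}$$
Indeed, the corresponding sum for the subtree at $s$ is $W_{s,\pi(s)}/\nu(\pi(s)\mid s)=W_s$.

The count $m_e(1)$ after balanced exploration is binomial with parameters $\ell$ and $w(e)\nu(e)$. It depends only on the action draws and on the lists of the strict ancestors of $e$, so it is independent of the list at $e$. A binomial variable $M$ with parameters $\ell$ and $p$ satisfies $\mathbb E[1/(M+1)]\le1/(\ell p)$. Thus (1) gives
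$$\mathbb E\,\overline\Delta_e(m_e(1))^2\le\frac{2b_e}{\ell\,w(e)\nu(e)}.\tag{11}$$

Let $\pi^\circ$ be optimal in the truncated instance. At any time $t$, its empirical value is at most $\widehat V^{(t)}$, and the residual of this empirical value at $e$ is at most $\overline\Delta_e(m_e(1))$. By (2), simultaneously for all $t$,
$$V_T^\star(s_0)-\widehat V^{(t)}(s_0)\le A:=\sum_h\kappa^h\Big(\sum_{e\in E_h(\pi^\circ)}w(e)\,\overline\Delta_e(m_e(1))^2\Big)^{1/2}.$$
Equations (10) and (11) yield
$$\mathbb E[A\mid T]\le8R\,\Gamma\sqrt{N_T/(\tau\ell)}.\tag{12}$$

*III. Greedy rollouts correct their own errors.* Apply (3) with $v=\widehat V^{(t)}$ and $\pi=\pi_t$:
$$|\widehat V^{(t)}(s_0)-V_T^{\pi_t}(s_0)|\le G_t:=\sum_h\gamma^h\Big(\varepsilon_h+\tau^{-h}\sum_{e\in E_h(\pi_t)}w(e)\big(\Delta_e(m_e(t))-\varepsilon_h\big)_+\Big).$$
Both $\pi_t$ and $\Delta_e(m_e(t))$ are determined before rollout $t$. That rollout visits $e$ with conditional probability $w(e)\mathbf 1\{\pi_t\text{ uses }e\}$. Successive visits to $e$ have different values of $m_e(t)$. Therefore, by (1),
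$$\mathbb E\sum_{t\in J}\sum_{e\in E_h(\pi_t)}w(e)\big(\Delta_e(m_e(t))-\varepsilon_h\big)_+\le\sum_e\sum_{k\ge0}\mathbb E(\Delta_e(k)-\varepsilon_h)_+\le\frac{128R^2N_T}{\tau\varepsilon_h}.$$
Choosing $\varepsilon_h^2=128R^2N_T/(\tau^{h+1}\ell)$ gives
$$\frac1\ell\sum_{t\in J}\mathbb E[G_t\mid T]\le2\sqrt{128}\,R\,\Gamma\sqrt{N_T/(\tau\ell)}.\tag{13}$$

*IV. Conclusion.* Since $V_T^{\pi_t}\le V_T^\star$, Steps II and III give
$$-A\le\widehat V^{(t)}(s_0)-V_T^\star(s_0)\le G_t,\qquad V_T^\star(s_0)-V_T^{\pi_t}(s_0)\le A+G_t .$$
Hence both $|\widehat V^{(t)}(s_0)-V^\star(s_0)|$ and $V^\star(s_0)-V^{\pi_t}(s_0)$ are at most
$$V^\star(s_0)-V_T^\star(s_0)+A+G_t .$$
Average over $J$ and combine (9), (12) and (13), using Jensen's inequality for $N_T$. The first bound follows because $\sqrt{32}+8+2\sqrt{128}<37$.

For $n\ge3$ we have $\lfloor n/3\rfloor\ge n/5$, and $37\sqrt5<83$. Also
$$\Gamma\le\max\{1,\kappa\}^H\min\Big\{(H+1)^2,\ \big(1-\min\{\kappa,1/\kappa\}\big)^{-2}\Big\}.\tag{14}$$
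The last factor is less than 12 when $\kappa^2\notin(1/2,2)$. This gives the second bound. ∎

## E Lower Bounds

**Proof of Theorem 5.6.** Put $K=\lfloor(N-H+1)/2\rfloor$, so that $K\ge\max\{2,N/4\}$.

For $k=H$, take a path $s_0,\dots,s_{H-1}$. The last node has $K$ actions, each leading to its own depth-$H$ node, and the other nodes have one action. Each edge out of these $H$ nodes moves on with probability $\tau$ and reward 0. Otherwise it returns $(R,\bot)$. Its backup is therefore $\gamma$ times the value of its child. Call the $K$ depth-$H$ edges the *arms*. The tree has $H-1+2K\le N$ edges. For $k=0$, let the arms be $K$ terminating edges at the root.

Arm $j$ returns 0 with probability $p_j\le\tau$ and $R$ otherwise, so its value is $R(1-p_j/\tau)$. In instance 0, every $p_j$ equals $\tau/2$. Instance $j\ge1$ changes only $p_j$, to $p'=\tau(1-a)/2$, where
$$a=\frac14\min\Big\{1,\sqrt{\frac K{\tau^{k+1}n}}\Big\}.$$
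This raises the root value by $g=\gamma^kRa/2$.

The Kullback–Leibler divergence of one observation of arm $j$ is at most
$$\frac{(\tau/2-p')^2}{p'(1-p')}\le2\tau a^2 .$$
The expected total number of arm observations is at most $n\tau^k$. Let $\mathbb P_j$ be the law of the planner's transcript on instance $j$. The chain rule, Pinsker's inequality and concavity of the square root give
$$\frac1K\sum_{j=1}^K\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le a\sqrt{\tau^{k+1}n/K}\le\frac14 .$$
For some $j$, the value errors on instances 0 and $j$ therefore sum to at least $3g/4$, so one of them exceeds $g/4$.

Averaged over $j$, the probability of recommending arm $j$ on instance $j$ is at most $1/K+1/4\le3/4$. So the policy loss is at least $g/4$ on some instance. Finally, $K\ge N/4$ shows that $g/4$ is at least the stated bound. ∎

For $k=H$, writing out the terminations as absorbing states with reward $R_{\max}$ adds at most $K+H^2$ edges. The lower bound thus persists, up to a constant, without early termination once $N$ exceeds a constant multiple of $H^2$.

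**Proof of Corollary 5.7.** For the lower bound, take the better choice of $k$ in Theorem 5.6. For the upper bounds, use Theorem 5.4 with $N_T\le N$, together with (14). ∎

**Proof of Proposition 5.8.** Let the two actions pay $g$ and 0, with all later rewards zero. Both particle laws are point masses. After visiting each action once, PATSO selects the action that maximizes its reward plus $Ct^{1/4}/\sqrt{m_a}$, where $t$ and $m_a$ are the current counts of the root and the action. If $n_2\ge1$ is the final count of the second action, the error is $gn_2/n$.

If $n_2>n/8$, we are done. Otherwise, consider the last selection of the first action. At that moment $t\ge m_1\ge7n/8-1\ge n/2\ge4n_2$, and $m_2\le n_2$. Hence
$$g\ge Ct^{1/4}\big(m_2^{-1/2}-m_1^{-1/2}\big)\ge\frac{C(n/2)^{1/4}}{2\sqrt{n_2}}.$$
This gives $n_2\ge C^2\sqrt n/(8g^2)$, as required. For the last statement, take $g=Cn^{-1/4}$. ∎

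## F Proof of the Exact Constant

We prove Theorem 5.10. Sums over $e$ run over the edges used by $\pi^\star$, and $Pf$ denotes $\int f\,dP$.

*I. A first-order expansion.* Put $g_{\eta,v}(x,s')=\eta-(\eta-x-\gamma v(s'))_+/\tau$, so that $\mathcal B_ev=\max_{\eta\in[0,R]}P_eg_{\eta,v}$.

At $v=V^\star$, every minimizer $\xi$ in (4) equals $1/\tau$ on $\{Y_e<q_e\}$ and 0 on $\{Y_e>q_e\}$. By Assumption 5.9, all minimizers give the same successor weights $\lambda_e$. Danskin's theorem then shows that $\mathcal B_e$ is differentiable at $V^\star$, with gradient $\gamma\lambda_e$.

Let $P_e^i$ be a sequence of possibly random laws, and let $\delta_i\to0$. Suppose that the processes $(\eta,v)\mapsto\delta_i^{-1}(P_e^i-P_e)g_{\eta,v}$ are bounded in probability in supremum norm and asymptotically equicontinuous. Let $v_i\to V^\star$ in probability. Let $\eta_i$ maximize $P^i_eg_{\eta,v_i}$, and let $\eta_i'$ maximize $P_eg_{\eta,v_i}$. Then
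$$(P_e^i-P_e)g_{\eta_i',v_i}\le\max_\eta P_e^ig_{\eta,v_i}-\mathcal B_ev_i\le(P_e^i-P_e)g_{\eta_i,v_i}.$$
Both objectives converge uniformly to $P_eg_{\eta,V^\star}$, whose only maximizer is $q_e$. So $\eta_i$ and $\eta_i'$ tend to $q_e$ in probability. By equicontinuity, both outer terms equal $(P_e^i-P_e)\varphi_e+o_P(\delta_i)$.

Let $U^i$ be the root value of $\pi^\star$ under the laws $P^i_e$. Differentiability and backward induction give
$$U^i-V^\star(s_0)=\sum_e\gamma^{h(e)}\mu(e)\,(P_e^i-P_e)\varphi_e+o_P(\delta_i).\tag{15}$$

The hypotheses hold for $P_e^\theta$ with $\delta=|\theta|$, since $f_e$ is bounded and $g_{\eta,v}$ is uniformly Lipschitz in $(\eta,v)$. For small $|\theta|$, the action gaps at the nodes reached by $\pi^\star$ stay bounded away from zero, so $\pi^\star$ still attains the optimal root value. That value is therefore
$$V_\theta^\star=V^\star(s_0)+\theta\sigma^2+o(\theta).\tag{16}$$

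The hypotheses also hold, with $\delta=n^{-1/2}$, for the empirical law of $m$ samples, provided $m$ is independent of those samples and $m/n$ converges in probability to a positive constant. This is because a bounded class that is uniformly Lipschitz in a parameter from a bounded Euclidean set is Donsker [21, Example 19.7].

*II. DBE eventually follows $\pi^\star$.* All bounds in this step are uniform over small $|\theta|$.

If $T$ misses a node, it misses some $u$ whose parent is in $T$. Then $\chi_h(\pi)\ge w(u)$ for some $h$ and any policy $\pi$ leading to $u$. There are finitely many nodes and policies. By Lemma 5.3 and Markov's inequality, $T$ is the whole tree except with probability $O(1/\ell)$.

Fix $\varepsilon>0$. By (11), all the quantities $\overline\Delta_e(m_e(1))$ are at most $\varepsilon$, except with a further probability $O(1/\ell)$. On that event, every empirical action value is within $\varepsilon/(1-\gamma)$ of the truth at all times. If $\varepsilon$ is small compared with the gaps, every greedy rollout follows $\pi^\star$.

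Consider a comparison planner that is given the whole tree, performs the same balanced exploration, and then follows $\pi^\star$ on the same outcome lists. Let $U_t$ be its empirical root value of $\pi^\star$ at time $t$. Replacing $\widehat V^{(t)}(s_0)$ by $U_t$ changes the expected error by $O(1/\ell)=o(n^{-1/2})$.

*III. Proof of (a).* The output is an average over $J$. It therefore suffices to bound $\sqrt n\,\mathbb E_{\theta_n}|U_{t_n}-V^\star_{\theta_n}|$ along arbitrary sequences $t_n\in J$ and $|\theta_n|\le c/\sqrt n$. We may pass to a subsequence on which $t_n/n$ converges.

First work under $\theta=0$. The comparison planner's count $m_e(t_n)$ is independent of the list at $e$. Since $t_n>n-3\ell$, the ratio $m_e(t_n)/n$ converges in probability to some $a_e\ge(1-3\alpha)w(e)$. Apply (15), and use Kolmogorov's maximal inequality to replace each count by $\lfloor a_en\rfloor$. With $\widehat P_{e,m}$ the empirical law of the first $m$ entries at $e$,
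$$U_{t_n}-V^\star(s_0)=\sum_e\gamma^{h(e)}\mu(e)\,\big(\widehat P_{e,\lfloor a_en\rfloor}-P_e\big)\varphi_e+o_P(n^{-1/2}).\tag{17}$$

The likelihood ratio between $\theta_n$ and 0, for the first $n$ entries of all lists, has second moment $\prod_e(1+\theta_n^2P_ef_e^2)^n=O(1)$. Hence (17) remains valid under $\theta_n$. There the sum has independent terms and mean $\theta_n\sigma^2$. By (16) and the Lindeberg central limit theorem, $\sqrt n(U_{t_n}-V^\star_{\theta_n})$ converges to a centered normal law with variance
$$\sum_e\gamma^{2h(e)}\frac{\mu(e)^2}{a_e}\operatorname{Var}(\varphi_e)\le\frac{\sigma^2}{1-3\alpha}.$$

Finally, $\mathbb E_{\theta_n}[1/(m_e(t_n)+1)]=O(1/n)$. By (1) and (2), the sequence $\sqrt n(U_{t_n}-V^\star_{\theta_n})$ is bounded in $L^2$. Its absolute first moments therefore converge, which proves (a).

*IV. Proof of (b).* Assume $\sigma>0$, since otherwise there is nothing to prove.

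Run an arbitrary planner and $n$ rollouts of $\pi^\star$ on the same outcome lists. At every edge used by $\pi^\star$, the planner reads no more entries than those rollouts do. This is clear at the root. It passes to each child, because the number of visits to a child is at most the number of its occurrences in the part of the parent's list that was read. The other edges do not depend on $\theta$. Thus the planner can be simulated from $n$ i.i.d. trajectories of $\pi^\star$ and independent randomness.

One trajectory has density $\prod_{e\text{ visited}}(1+\theta f_e)$ with respect to its law at $\theta=0$. The functions $f_e$ are bounded, so this model is differentiable in quadratic mean. Its score is a sum of martingale differences, and its Fisher information is
$$I=\sum_ew(e)\,P_ef_e^2=\sigma^2 .$$
By (16), the target has derivative $\dot V=\sigma^2$ at zero.

The Hájek–Le Cam theorem [21, Theorem 8.11] states that, in such a model with $I>0$, the local asymptotic minimax risk under absolute loss is at least the absolute first moment of $\mathcal N(0,\dot V^2/I)$. It covers randomized estimators, since an independent uniform variable can be appended to each observation. Here $\dot V^2/I=\sigma^2$, which proves (b). ∎
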